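# Hybrid Federated Learning With Reweighted Centralized Training: A Cube-Root Law for the Number of Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning (FL), some devices upload raw data for centralized training, while the others report only aggregated updates. We show that centralized training can also accelerate learning on the data that are never uploaded. Suppose that the per-record loss is smooth and known to the server, and that the private data distribution has Kullback–Leibler divergence at most $D$ from a reference distribution at the server, with $D\ge1$. By reweighting the reference using only aggregated losses and gradients, the server finds an $\varepsilon$-stationary point in $O(D^{1/3}\varepsilon^{-4/3})$ rounds. For convex losses it finds an $\varepsilon$-optimal point in $\tilde O(D^{1/3}\varepsilon^{-1/3})$ rounds. The classical rates are $\varepsilon^{-2}$ and $\varepsilon^{-1/2}$. The bounds are independent of the model dimension and need no Hessian similarity. For records of $\iota$ bits, $D\le\iota$ can always be arranged, at a server computation cost exponential in $\iota$. For a reference built from uploaded data, the cost is polynomial and the method competes with the best reweighting of those data. In the range where they improve on the classical rates, our bounds are worst-case optimal. The nonconvex bound is tight up to a constant for first-order protocols. For $\iota$ above a polylogarithmic threshold, both bounds are tight up to logarithms among protocols that average polynomially many bounded per-record statistics per round at inverse-polynomial precision.**

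***Index Terms*—Federated learning, hybrid local and centralized training, round complexity, multiplicative weights.**

## I. Introduction

The communication latency of wireless FL grows with the number of rounds between the client-devices (CDs) and the server. Huang, Dai, Wu, Quek and Shen [1] proposed to reduce it by hybrid training. Privacy-insensitive CDs may hand their records to the server, which trains on them centrally, while privacy-sensitive CDs keep theirs. The benefit in [1] is tied to the records that are uploaded.

We ask how much centralized training can do for the *other* records. These may be distributed very differently from anything that the server holds. In that case, existing guarantees give no improvement over gradient methods, whose rates are optimal for black-box objectives [2], [3].

An FL objective is not a black box, however. The server knows the loss function, and only the distribution of the records is hidden. Moreover, a record has a bounded length $\iota$. In [1] this parameter determines the cost of transmitting and processing data. We show that it also determines the number of rounds. Our contributions are the following.

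- *Reweighted centralized training:* The server trains on a weighted virtual dataset and uses one round to check the result. A successful check gives a long step. A failed check moves the weights toward the private distribution. For smooth losses, balancing the two gives cube-root rates (Theorems 1 and 2).
- *Adaptation to uploaded data:* The method competes with every reweighting of the uploaded records, and hence with every selection among the uploading CDs, up to an additive cube-root term (Corollary 2).
- *Matching lower bounds:* The rates cannot be improved in the worst case (Theorems 3 and 4). At finite precision, and up to logarithms, this remains true for arbitrary averaged statistics. It also remains true with local training and with raw samples from the private distribution, until the sample sizes pass explicit thresholds.

Section II reviews earlier work, and Section III gives the model. Section IV presents the algorithms, and Section V the lower bounds. Section VI concludes. The longer proofs are in the appendices.

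## II. Related Studies

- *Training on a fixed surrogate:* DANE [4], which underlies the analysis in [1], minimizes a gradient-corrected local loss. If the Hessians of the surrogate and the objective differ by at most $\delta$, the number of rounds scales as $\delta\varepsilon^{-2}$ for nonconvex losses and $(\delta/\varepsilon)^{1/2}$ for convex losses [5]–[8]. The exponents of $\varepsilon$ are the classical ones. Jin et al. [9] trade rounds against samples drawn from the objective itself, which privacy-sensitive CDs do not supply.
- *Learning a distribution from aggregates:* Our weight update and its relative-entropy potential come from private multiplicative weights [10]. That method has been extended to convex minimization queries [11] and to public priors [12]. Learning all gradients to accuracy $\varepsilon$ in this way gives a bound of order $D\varepsilon^{-2}$ updates, which saves nothing. We learn only the curvature, and only coarsely. Server-side synthetic data are also used in practical FL [13].
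- *Improving a model during optimization:* The closest idea is the "smooth-until-proven-guilty" method of Karmarkar, O'Carroll and Sidford [14]. It alternates progress steps with low-rank model updates for matrix games, and also yields cube-root exponents. Related methods learn Hessians online, with dimension-dependent rates [15], or recover a combination of given matrices [16]. We treat arbitrary smooth losses.
- *Lower bounds:* We build on the chains of [2], [3] and on the average-correlation method [18] for statistical queries [17]. Dagan and Feldman [19] proved that some interaction is necessary for convex learning in that model. Our task is to hide a chain much longer than $\iota$ in a distribution over $\iota$-bit records whose losses are all public.

## III. System Model and Problem Formulation

### A. Hybrid Training Objective

Records belong to a finite set $\mathcal Z$. The server knows the loss $\ell(w;z)$ for all $w\in\mathbb R^d$ and $z\in\mathcal Z$. For a distribution $\pi$ on $\mathcal Z$, write $G_\pi(w)=\mathbb E_{z\sim\pi}\,\ell(w;z)$. The objective is
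$$F(w)=F_0(w)+G_P(w).$$
The known function $F_0$ contains the uploaded data and any regularizer. The unknown distribution $P$ describes the records that remain on the CDs. It may be an empirical distribution, split among the CDs in any way. The fraction of the data that it represents is absorbed into $\ell$.

*Assumption 1:* Each $\nabla\ell(\cdot;z)$ is $L$-Lipschitz, and $\nabla F_0$ is $L_0$-Lipschitz.

### B. Rounds and the Reference Distribution

In a *first-order round*, the server broadcasts a point $w$ and receives the aggregated loss and gradient. It thereby obtains estimates $\tilde F(w)$ and $\tilde g(w)$ with
$$|\tilde F(w)-F(w)|\le\nu_0,\qquad \|\tilde g(w)-\nabla F(w)\|\le\nu_1 .$$
The errors may be adversarial. For a fixed selection of CDs and a fixed bandwidth allocation, the communication latency after the initial upload is proportional to the number of rounds $R$.

The server also holds a *reference distribution* $Q$ on $\mathcal Z$. Examples are the empirical distribution of the uploaded records, a generative model fitted to them, and the uniform distribution. For any distribution $P'$, define
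$$D(P')=\mathrm{KL}(P'\|Q),\qquad \delta(P')=\text{the Lipschitz constant of }\nabla G_P-\nabla G_{P'} .$$
Thus $\delta(P)=0$, while $D(Q)=0$ and $\delta(Q)\le2L$.

### C. Problem Formulation

Training starts at the origin. We minimize $R$ for two problems.

**Problem (NC).** Given $F(0)-\inf F\le\Delta$, find $w$ with $\|\nabla F(w)\|\le\varepsilon$. Put $T=L\Delta/\varepsilon^2$.

**Problem (CV).** Suppose that $F_0$ and all $\ell(\cdot;z)$ are convex, and that $F$ has a minimizer $w^*$ with $\|w^*\|\le B$. Find $w$ with $F(w)\le F(w^*)+\varepsilon$. Put $\kappa=LB^2/\varepsilon$.

We assume $T,\kappa\ge1$. The black-box complexities are $\Theta(T)$ and $\Theta(\sqrt\kappa)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## IV. Proposed Algorithms

### A. Reweighting the Virtual Dataset

The server maintains weights $\pi$, initially $Q$. At the current point $w$, it trains on the DANE-type surrogate
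$$S(u)=F_0(u)+G_\pi(u)+\langle\tilde g(w)-\nabla F_0(w)-\nabla G_\pi(w),u\rangle .\tag{1}$$
A wrong prediction by $S$ exposes a statistic $\varphi$ whose mean is larger under $P$ than under $\pi$. The server then tilts $\pi$ toward this statistic.

*Lemma 1:* Let $\varphi:\mathcal Z\to[-1,1]$ and $\pi^+\propto\pi e^{\eta\varphi}$, and let $\mathrm{KL}(P'\|\pi)$ be finite. Then $\mathrm{KL}(P'\|\pi)-\mathrm{KL}(P'\|\pi^+)$ is at least
$$\eta(\mathbb E_{P'}\varphi-\mathbb E_\pi\varphi)-\eta^2/2 .$$
For $\eta=1$, it is also at least $\mathbb E_{P'}\varphi-\mathbb E_\pi\varphi-\mathbb E_\pi\varphi^2$.

*Proof:* The difference equals $\eta\mathbb E_{P'}\varphi-\ln\mathbb E_\pi e^{\eta\varphi}$. Apply Hoeffding's lemma for the first bound. For the second, use $e^x\le1+x+x^2$ on $[-1,1]$. ■

### B. Algorithm for Problem (NC)

**Algorithm 1.** Set $w=0$, $\pi=Q$ and $\theta=1$. Query $w$, and repeat the following steps.

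1. Put $\rho=\varepsilon/(16L\theta)$. Run normalized gradient descent on $S$ from $w$, with steps of length at most $\varepsilon/(2L+2L_0)$. Stop at a point $u$ when (a) $\|\nabla S(u)\|\le\varepsilon/2$, or (b) the path length equals $\rho$.
2. Query $u$. If $\|\tilde g(u)\|\le3\varepsilon/4$, return $u$.
3. *Success.* If $\tilde F(u)\le\tilde F(w)-\varepsilon\rho/8$, set $w\leftarrow u$ and $\theta\leftarrow\theta/2$.
4. *Failure.* Otherwise define
$$\varphi(z)=\begin{cases}\langle e,\nabla\ell(u;z)-\nabla\ell(w;z)\rangle/(L\rho)&\text{in case (a)},\\ \big(\ell(u;z)-\ell(w;z)-\langle\nabla\ell(w;z),u-w\rangle\big)/(L\rho^2)&\text{in case (b)},\end{cases}$$
where $e$ is the unit vector along $\tilde g(u)-\nabla S(u)$. Replace $\pi$ by the normalization of $\pi e^{\theta\varphi/2}$, and set $\theta\leftarrow2\theta$.

*Theorem 1:* Let Assumption 1 hold, with $\nu_0\le\varepsilon^2/(1024L)$ and $\nu_1\le\varepsilon/32$. Algorithm 1 solves Problem (NC) in
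$$R\le\min_{P'}\Big\{256\,\big(D(P')\,T^2\big)^{1/3}+2048\,\frac{\delta(P')\Delta}{\varepsilon^2}\Big\}+\log_2(1+512T)+2$$
rounds.

*Proof:* See Appendix A. ■

The algorithm needs no knowledge of $D$, $\delta$ or $\Delta$. The choice $P'=Q$ recovers the fixed-surrogate rate, up to the additive logarithm. The choice $P'=P$ gives the new rate. Intuitively, a fixed level $\theta$ allows $O(\theta T)$ successes and $O(D/\theta^2)$ failures, and the algorithm finds the balance itself.

### C. Algorithm for Problem (CV)

We place the reweighting inside Güler's accelerated proximal method [20]. Given $D,\delta\ge0$, put
$$\lambda=\max\Big\{8\delta,\ \frac{\varepsilon}{B^2},\ (DL)^{2/3}\Big(\frac{\varepsilon}{B^2}\Big)^{1/3}\Big\},\qquad J=\Big\lceil\sqrt{6\lambda B^2/\varepsilon}\Big\rceil,\qquad \xi=\frac{\lambda B}{4J^2}.$$

**Algorithm 2.** Set $w_0=v_0=0$, $A_0=0$ and $\pi=Q$. Perform the following steps for $t=0,\dots,J-1$, and return $w_J$.

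1. Let $a_t>0$ solve $\lambda a_t^2=A_t+a_t=:A_{t+1}$. Put $y=(A_tw_t+a_tv_t)/A_{t+1}$.
2. Query $w=y$ and put $g=\tilde g(y)$.
3. While $\|g\|>\xi$:
   - Let $u$ minimize $S(u)+\frac\lambda2\|u-y\|^2$. Query $u$ and put $g'=\tilde g(u)+\lambda(u-y)$.
   - If $\|g'\|\le\frac34\|g\|$, set $(w,g)\leftarrow(u,g')$.
   - Otherwise replace $\pi$ by the normalization of $\pi e^{\varphi}$, where
$$\varphi(z)=\frac{\lambda\,\langle g',\nabla\ell(u;z)-\nabla\ell(w;z)\rangle}{L\,\|g\|\,\|g'\|}.$$
4. Set $w_{t+1}=w$ and $v_{t+1}=v_t-a_t\lambda(y-w)$.

*Theorem 2:* Let Assumption 1 hold, with $\nu_1\le\varepsilon/(2000B)$. Suppose that some $P'$ has $D(P')\le D$ and $\delta(P')\le\delta$. Then Algorithm 2 solves Problem (CV) in
$$R\le C\Big(1+(D\kappa)^{1/3}+\sqrt{\delta B^2/\varepsilon}\Big)\ln\Big(2+\frac{(L+L_0)B^2}{\varepsilon}\Big)$$
rounds.

*Proof:* See Appendix B. ■

Convexity makes the second moment of $\varphi$ small. As a result, learning the curvature to relative accuracy $\theta$ costs $O(D/\theta)$ failures instead of $O(D/\theta^2)$.

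### D. Consequences for Hybrid Training

Both corollaries use the assumptions of the corresponding theorem.

*Corollary 1 (no uploaded data):* If records have $\iota\ge1$ bits, then for every $P$, Problem (NC) can be solved in $O((\iota T^2)^{1/3})$ rounds and Problem (CV) in $\tilde O((\iota\kappa)^{1/3})$ rounds.

*Proof:* For uniform $Q$ we have $D(P)\le\iota\ln2$. ■

These rates improve on the black-box ones when $\iota\ll T$ and $\iota\ll\sqrt\kappa$, respectively. The server must maintain $2^\iota$ weights. Uploaded data offer a much smaller virtual dataset.

*Corollary 2 (best use of uploaded data):* Let the server hold $N_0\ge2$ records. Let $\delta^*$ be the minimum of $\delta(P')$ over all reweightings $P'$ of these records. With $N_0$ weights, Problem (NC) can be solved in
$$O\big(\delta^*\Delta/\varepsilon^2+(T^2\ln N_0)^{1/3}\big)$$
rounds. Given the number $\delta^*$, Problem (CV) can be solved in $\tilde O\big(\sqrt{\delta^*B^2/\varepsilon}+(\kappa\ln N_0)^{1/3}\big)$ rounds.

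*Proof:* Let $Q$ be the empirical distribution of these records. Every reweighting has $D(P')\le\ln N_0$. ■

Here the server performs ordinary training on a weighted dataset. It never has to identify which CDs, or which records, best resemble the private data.

## V. Optimality of the Proposed Algorithms

All lower bounds allow randomized protocols, and their instances have $F_0=0$. A protocol *solves* a family if it succeeds with probability at least $1/2$ on every member.

### A. First-Order Protocols

*Theorem 3:* For all $L,\Delta,\varepsilon,D>0$, there are a loss satisfying Assumption 1, a reference $Q$, and a family of instances of Problem (NC) with $\mathrm{KL}(P\|Q)\le D$ and $d=O(T^2)$, such that every protocol solving the family with exact first-order rounds has
$$R+1\ge c\min\{T,(DT^2)^{1/3}\}.$$

*Proof:* See Appendix C. ■

Together with Theorem 1, this shows that the first-order round complexity is $\Theta(\min\{T,(DT^2)^{1/3}\})$ for $D\ge1$ and large $T$.

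### B. General Aggregation Protocols

We now allow CDs to report more than gradients. An *$(M,\tau,n,s)$-protocol*, with $M,n\ge1$ and $0<\tau\le1$, first receives $s\ge0$ independent raw records from $P$. In each round it chooses up to $M$ arbitrary functions $\psi:\mathcal Z^n\to[-1,1]$. It receives each $\mathbb E_{P^n}\psi$ with an adversarial error of at most $\tau$. Its computation is unrestricted.

This covers averaging the bounded outputs of any local training procedure over a large population of CDs, each holding $n$ independent records.

*Theorem 4:* Let $A=2+TM(n+s)/\tau$ for Problem (NC), and $A=2+\kappa M(n+s)/\tau$ for Problem (CV). Let $\iota\ge C\ln^2A$ be an integer. For each problem there are a loss on $\iota$-bit records satisfying Assumption 1 and a family of instances, of dimension polynomial in $T$ or $\kappa$, such that every $(M,\tau,n,s)$-protocol solving the family has
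$$\text{(NC):}\quad R+1\ge\frac{c}{\ln A}\min\Big\{(\iota T^2)^{1/3},\frac{T}{\sqrt{n+s}}\Big\},$$
$$\text{(CV):}\quad R+1\ge\frac{c}{\ln^{4/3}A}\min\Big\{(\iota\kappa)^{1/3},\sqrt{\frac{\kappa}{n+s}}\Big\}.$$

*Proof:* See Appendix D. ■

On these instances, Algorithms 1 and 2 query points of polynomial norm. After rescaling their statistics, they are $(d+1,\tau,1,0)$-protocols with polynomial $1/\tau$. Hence Corollary 1 is optimal up to logarithms wherever it improves on the black-box rate and $\iota\ge C\ln^2A$.

Theorem 4 also limits the two usual ways of saving rounds. In the worst case, local training and raw samples from $P$ improve on Corollary 1 by at most logarithmic factors as long as $n+s\le(T/\iota)^{2/3}$ for Problem (NC), or $n+s\le(\kappa/\iota^2)^{1/3}$ for Problem (CV).

### C. Server Computation

The exponential cost in Corollary 1 is unavoidable when the server can learn about the loss only by inspecting individual records.

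*Proposition 1:* Suppose that the server learns $\ell(\cdot;z)$ only for the records $z$ that it inspects, and that it inspects at most $2^\iota/4$ of them. If it solves Problem (NC) with first-order rounds for all losses on $\iota$-bit records satisfying Assumption 1 and all $P$, then $R+1\ge cT$.

*Proof:* See Appendix C. ■

## VI. Conclusion

For smooth losses known to the server, the relative entropy between the private data and a reference distribution controls the number of FL rounds through a cube-root law. Uploaded data remain useful when they are unrepresentative, since they supply a reference that is cheap to reweight. Two questions remain open: whether the logarithmic gaps can be closed, and which structured losses allow the rates of Corollary 1 with polynomial server computation.

## Appendix A: Proof of Theorem 1

A returned point satisfies $\|\nabla F(u)\|\le3\varepsilon/4+\nu_1\le\varepsilon$. We bound the length of any finite initial part of the run.

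**Each failure separates $P$ from $\pi$.** Assume $\theta\le1$, so that $2\nu_0\le\varepsilon\rho/32$. Put $E=G_P-G_\pi$ and $\mathrm{gap}=\mathbb E_P\varphi-\mathbb E_\pi\varphi$. Note that $\|u-w\|\le\rho$.

In case (a), $|\varphi|\le1$ and $\|\tilde g(u)-\nabla S(u)\|>\varepsilon/4$. By (1),
$$\big\|\tilde g(u)-\nabla S(u)-\big(\nabla E(u)-\nabla E(w)\big)\big\|\le2\nu_1.\tag{2}$$
Thus $L\rho\cdot\mathrm{gap}>3\varepsilon/16$, that is, $\mathrm{gap}>3\theta$.

In case (b), $|\varphi|\le1/2$. Since $S$ is $(L+L_0)$-smooth, each descent step lowers $S$ by at least $\varepsilon/4$ times its length. Hence $S(u)\le S(w)-\varepsilon\rho/4$. By (1),
$$F(u)-F(w)-\big(S(u)-S(w)\big)=L\rho^2\,\mathrm{gap}+\langle\nabla F(w)-\tilde g(w),u-w\rangle .$$
The left side exceeds $\varepsilon\rho/8-2\nu_0$. Therefore $L\rho^2\,\mathrm{gap}>\varepsilon\rho/16$, that is, $\mathrm{gap}>\theta$.

In both cases the range of $\varphi$ forces $\theta<1$. By induction, $\theta$ stays in $\{1,\frac12,\frac14,\dots\}$.

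**Entropy budget.** Fix $P'$ with $D=D(P')<\infty$, and put $a=\delta(P')/L$. In both cases $|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le a$. By Lemma 1, a failure lowers $\mathrm{KL}(P'\|\pi)$ by at least
$$\frac\theta2(\theta-a)-\frac{\theta^2}8\ \ge\ \frac{\theta^2}4-\frac{a^2}2 .$$
If the failures occur at levels $\theta_1,\dots,\theta_f$, it follows that
$$\sum_i\theta_i^2\le4D+2a^2f.\tag{3}$$

**Descent budget.** A success lowers $F$ by at least $\varepsilon\rho/16=\varepsilon^2/(256L\theta)$. Hence the sum of $1/\theta$ over successes is at most $256T$. A failure at level $\theta$ can be matched with a distinct earlier success at level $2\theta$. Thus
$$\sum_i1/\theta_i\le512T.\tag{4}$$

Hölder's inequality, (3) and (4) give
$$f^3\le\Big(\sum_i\theta_i^2\Big)\Big(\sum_i1/\theta_i\Big)^2\le(4D+2a^2f)(512T)^2 .$$
Consequently $f\le\max\{128(DT^2)^{1/3},\,1024\,aT\}$.

The number of successes is $f+\log_2(1/\theta)$, where $\theta$ is the current level. If $\theta<1$, a success occurred at level $2\theta$, so $1/\theta\le512T$. Adding the first and last queries proves the theorem. ■

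## Appendix B: Proof of Theorem 2

Since $\lambda\ge\varepsilon/B^2$, we have $J^2\le24\lambda B^2/\varepsilon$. Hence $\xi\ge\varepsilon/(96B)\ge16\nu_1$.

**Number of weight updates.** Consider one pass of Step 3. Put $r=\|u-w\|$ and $K=\langle\nabla G_\pi(u)-\nabla G_\pi(w),u-w\rangle\ge0$. The regularized surrogate has gradient $g$ at $w$ and gradient zero at $u$. Since $F_0$ is convex,
$$K+\lambda r^2\le\|g\|r .$$
Thus $r\le\|g\|/\lambda$ and $K\le\|g\|^2/(4\lambda)$.

The first bound gives $|\varphi|\le1$. Every convex $L$-smooth loss satisfies
$$\|\nabla\ell(u;z)-\nabla\ell(w;z)\|^2\le L\langle\nabla\ell(u;z)-\nabla\ell(w;z),u-w\rangle,$$
so the second bound gives $\mathbb E_\pi\varphi^2\le\lambda/(4L)$.

We have $g'=\tilde g(u)-\nabla S(u)$. At a weight update, (2) and $\|g\|>16\nu_1$ therefore yield
$$\mathbb E_P\varphi-\mathbb E_\pi\varphi\ge\frac\lambda L\Big(\frac34-\frac18\Big).$$
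Also $|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le\delta/L\le\lambda/(8L)$. By Lemma 1, each update lowers $\mathrm{KL}(P'\|\pi)$ by at least $\lambda/(4L)$. The whole run thus has at most $4DL/\lambda\le4(D\kappa)^{1/3}$ updates. In particular, every inner loop terminates.

**Accuracy.** Put $q=\lambda(y-w_{t+1})$. On leaving Step 3, $\nabla F(w_{t+1})=q+e_t$ with $\|e_t\|\le2\xi$. The definitions give
$$A_{t+1}w_{t+1}=A_tw_t+a_tv_{t+1}.\tag{5}$$
Let $\Theta_t=A_t(F(w_t)-F(w^*))+\frac12\|v_t-w^*\|^2$. Convexity and (5) show that the first term of $\Theta_t$ increases by at most $a_t\langle q+e_t,v_{t+1}-w^*\rangle$. The second term increases by at most $-a_t\langle q,v_{t+1}-w^*\rangle$. Hence
$$\Theta_{t+1}\le\Theta_t+2\xi a_t\|v_{t+1}-w^*\|.$$

Each increment of $\sqrt{A_t}$ lies between $1/(2\sqrt\lambda)$ and $1/\sqrt\lambda$. Thus $J^2/(4\lambda)\le A_J\le J^2/\lambda$. With $V=\max_t\|v_t-w^*\|$, we obtain $\Theta_t\le(B^2+BV)/2$ for all $t$. It follows that $V\le2B$ and
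$$F(w_J)-F(w^*)\le6\lambda B^2/J^2\le\varepsilon .$$

**Remaining rounds.** By (5), every $y$ is within $2B$ of $w^*$. Each inner loop therefore starts with $\|g\|\le2B(L+L_0)+\nu_1$, and it accepts $O(\ln(2+(L+L_0)B^2/\varepsilon))$ steps. Finally, $J=O(1+(D\kappa)^{1/3}+\sqrt{\delta B^2/\varepsilon})$. ■

## Appendix C: Proofs of Theorem 3 and Proposition 1

We use a complete $b$-ary tree of depth $H$. A node $g$ has depth $|g|$ and parent $g^-$, and $g\wedge g'$ denotes the last common ancestor. The secret is a uniformly random leaf $\sigma$, whose ancestor at depth $t$ is $\sigma_t$. In this appendix $b=2$.

### 1) The nonconvex loss

Choose unit vectors $v_g\in\mathbb R^{O(H)}$ at pairwise distance at least $1$. Let $\Phi(x)=1/(1+\|x\|^2)$. Let $\Psi(x)$ be a fixed smooth nonincreasing function of $\|x\|$, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/3$.

A record assigns a sign $z_g$ to each non-root node. For $w=(w_1,\dots,w_H)$ and $0<\gamma\le1/2$, define
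$$\ell(w;z)=\gamma\sum_{t=1}^H(\|w_t\|-2)_+^2-\sum_{t=1}^H\sum_{|g|=t}z_g\,\Psi(w_{t-1}-v_{g^-})\,\Phi(w_t-v_g).\tag{6}$$
The factor $\Psi$ is read as $1$ when $t=1$.

*Lemma 2:* The loss (6) is $C$-smooth, and there is an absolute $c_0>0$ with the following property. Suppose that $\mathbb E_Pz_g\in[\gamma/4,2\gamma]$ on the path to $\sigma$, and $|\mathbb E_Pz_g|\le c_0\gamma$ elsewhere. Then $F(0)-\inf F\le8\gamma H$, and $\|\nabla F(w)\|\le c_0\gamma$ implies $\|w_H-v_\sigma\|\le1/4$.

*Proof:* At each depth the bumps $\Psi$ have disjoint supports. Near any point, at most two terms per depth are therefore nonzero. Each has bounded derivatives and involves at most two consecutive blocks. This gives the smoothness bound. It also bounds the mean of the double sum by $4\gamma H$ in absolute value, which gives the bound on the gap.

Suppose that $t$ is the first depth at which $x=w_t-v_{\sigma_t}$ has $\|x\|>1/4$. Differentiate $F$ in block $t$ along $x/\|x\|$.

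- The term $g=\sigma_t$ has $\Psi=1$. Its contribution is nonnegative, and is at least $c\gamma$ if $\|x\|\le4$.
- The term $g=\sigma_{t+1}$, if present, contributes a nonnegative amount.
- The first sum contributes a nonnegative amount, and at least $\gamma$ if $\|x\|>4$. Indeed, for $\|w_t\|\ge2$ the cosine between $w_t$ and $x$ is at least $(\|w_t\|-1)/(\|w_t\|+1)$.
- At most four other terms contribute, each $O(c_0\gamma)$.

For small $c_0$ the total exceeds $c_0\gamma$. ■

Thus every $c_0\gamma$-stationary point identifies $\sigma$. Rescaling the loss and its argument leaves $L\Delta/\varepsilon^2$ unchanged. So (6) gives an instance with the prescribed $L,\Delta,\varepsilon$ when
$$\gamma=C_1H/T\tag{7}$$
for a suitable absolute constant $C_1$.

### 2) Proof of Theorem 3

Take $H=\lfloor c\min\{T,(DT^2)^{1/3}\}\rfloor$ and $\gamma$ as in (7). For small $c$, we have $\gamma\le1/2$ and $\gamma^2H\le D$. We may assume $H\ge10$, since otherwise the claim is trivial.

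Let $Q$ be uniform on sign vectors. Under $P_\sigma$, let the signs be independent, with mean $\gamma$ on the path and mean zero elsewhere. Then $\mathrm{KL}(P_\sigma\|Q)\le\gamma^2H\le D$. Call the resulting objective $F_\sigma$.

Fix the protocol's randomness. Let $t_r$ be the largest depth $t$ at which one of the first $r$ queries satisfies $\|w_t-v_{\sigma_t}\|\le1/3$, with $t_r=0$ if there is none. Near query $r$, all path terms of depth greater than $t_r+1$ vanish. The answer is therefore determined by $\sigma_{\min\{t_r+1,H\}}$.

Whenever $t_r$ increases, the query and the number $t_r$ identify $\sigma_{t_r}$. One further bit identifies the next node. The entire run is thus determined by $0\le t_1\le\dots\le t_R\le H$ and $R+1$ bits.

For $R\le H/10$, the number of possible outputs is at most
$$\binom{H+R}{R}2^{R+1}\le(11e)^{H/10}\,2^{H/10+1}\le2^{H}/8 .$$
Each output solves at most one instance, by Lemma 2. The average success probability is at most $1/8$. ■

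### 3) Proof of Proposition 1

Take $H=\lfloor cT\rfloor$ and $\gamma$ as in (7), again assuming $H\ge10$. Give each record $z$ the loss $F_{\sigma(z)}$, where the leaves $\sigma(z)$ are independent and uniform. Let $P$ be the point mass at a uniformly random record $z^*$.

Consider a second run in which inspecting $z^*$ shows a loss with a fresh independent leaf. In that run the server's view is independent of $z^*$, so it inspects $z^*$ with probability at most $1/4$. Its inspections are also independent of the objective. By the preceding proof, it succeeds within $H/10$ rounds with probability at most $1/8$.

The two runs coincide unless $z^*$ is inspected. The true success probability is therefore at most $3/8$. ■

## Appendix D: Proof of Theorem 4

### 1) Aggregates reveal a hidden path slowly

Let $\omega$ be a random *pattern* from a finite set. For each node $g$ and pattern $\omega$, let $r_{g,\omega}$ be a probability density with respect to $Q$. Let $P_g$ have density $\mathbb E_\omega r_{g,\omega}$. Put $N=n+s$, read $0/0$ as $0$, and consider two conditions.

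**(P1)** If $g,g'$ lie in the subtree rooted at $h$, then $r_{g,\omega}$ vanishes wherever $r_{h,\omega}$ does, and
$$\mathbb E_Q\big[r_{g,\omega}r_{g',\omega}/r_{h,\omega}\big]\in[1-\eta,1+\eta]\cdot c_\omega(|h|,|g\wedge g'|).$$
Here $c_\omega(t,v)\ge1$ is nondecreasing in $v$.

**(P2)** For each $t$, independent patterns $\omega_1,\dots,\omega_N$ satisfy, with probability at least $1-\beta$,
$$\prod_{i=1}^Nc_{\omega_i}(t,v)\le\Gamma\,b^{(v-t)/2}\qquad\text{for all }t\le v\le H .$$

*Lemma 3:* Assume (P1), (P2) and $N\eta\le1$. Let $j\ge1$ be an integer with $(R+1)j\le H$. For suitable admissible errors, an $R$-round $(M,\tau,n,s)$-protocol run on $P_\sigma$ identifies $\sigma$ with probability at most
$$\Big(1+\frac{RM}\tau\Big)\,\zeta,\qquad\text{where }\ \zeta=2\beta+C\sqrt{\Gamma\,(N\eta+b^{-j/2})} .$$

*Proof:* Fix the protocol's randomness, and let $X\sim P_\sigma^s$ be its raw sample. In a *reference run*, answer round $i$ with exact expectations under $P_{\sigma_{ij}}^n$. The actual oracle gives the same answer whenever it is within $\tau$ of the truth, and gives the truth otherwise. The two runs coincide unless a reference answer is inadmissible.

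Consider one statistic in round $i$ of the reference run. Put $t=(i-1)j$ and condition on $\sigma_t=h$. The statistic is then a function $\psi_X$ determined by $X$. We claim that its expected error is at most $\zeta$.

Attach independent patterns to the $s$ raw records and the $n$ arguments of $\psi_X$. By the triangle inequality we may condition on these patterns. Those violating (P2) contribute at most $2\beta$. For the others, let $p_g(X)$ and $q_g(Y)$ be the corresponding product densities on $\mathcal Z^s$ and $\mathcal Z^n$. Put $d_\sigma=q_\sigma-q_{\sigma_{t+j}}$.

From now on, expectations over $X,Y$ use products of $Q$. For suitable signs $\chi(\sigma,X)$, the expected error is
$$\mathbb E_{X,Y}\Big[\psi_X(Y)\,\mathbb E_\sigma\big[\chi(\sigma,X)\,p_\sigma(X)\,d_\sigma(Y)\big]\Big].$$
Apply Cauchy–Schwarz with the weight $p_hq_h$. The square of this quantity is at most
$$\mathbb E_{\sigma,\bar\sigma}\Big[\mathbb E_X\big[p_\sigma p_{\bar\sigma}/p_h\big]\cdot\big|\mathbb E_Y[d_\sigma d_{\bar\sigma}/q_h]\big|\Big],\tag{8}$$
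where $\sigma,\bar\sigma$ are independent uniform leaves below $h$.

Let $v=|\sigma\wedge\bar\sigma|$, and expand $d_\sigma d_{\bar\sigma}$ into four terms. If $v\le t+j$, all four pairs of nodes meet at depth $v$, so their main terms in (P1) cancel. The integrand of (8) is then at most $CN\eta\,\Gamma b^{(v-t)/2}$. If $v>t+j$, it is at most $C\Gamma b^{(v-t)/2}$. Each value $v$ has probability at most $b^{-(v-t)}$. Summing over $v$ proves the claim.

By Markov's inequality, some reference answer is inadmissible with probability at most $RM\zeta/\tau$.

Finally, put $t=Rj$ and condition on $\sigma_t=h$. The reference guess is a function $\hat\sigma(X)$. For patterns satisfying (P2), the same use of Cauchy–Schwarz gives
$$\Big(\mathbb E_X\mathbb E_\sigma\big[p_\sigma\mathbf 1\{\sigma=\hat\sigma(X)\}\big]\Big)^2\le\mathbb E_{\sigma,\bar\sigma}\Big[\mathbf 1\{\sigma=\bar\sigma\}\,\mathbb E_X[p_\sigma^2/p_h]\Big]\le C\Gamma b^{-(H-t)/2}.$$
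Since $H-t\ge j$, the guess is correct with probability at most $\zeta$. ■

### 2) Reducing the records to $\iota$ bits

Call a family on a finite set of records $z=(z_g)_g$, with $|z_g|\le1$, *ideal* if the following hold.

- (P1) holds with $\eta=0$.
- (P2) holds with $\beta=1/(16A)$ and $\Gamma\le b^{O(\ln A)}$.
- Both $b$ and the number of patterns are $A^{O(1)}$, and $H$ is at most $T$ or $\kappa$, respectively.
- Every ratio $r_{g,\omega}r_{g',\omega}/r_{h,\omega}$ in (P1) is at most $2^{3\iota/8+3}$.

Given an ideal family, draw $2^\iota$ records independently from its reference distribution. Consider all ratios in (P1), which include the densities themselves, and all functions $r_{\sigma,\omega}z_g$. There are $e^{O(H\ln A)}$ of them. By Hoeffding's inequality and a union bound, some draw preserves all their means to within
$$C\,2^{-\iota/8}\sqrt{H\ln A}.$$

Use the $2^\iota$ indices of this draw as the new records, each with the loss of the record that it indexes. Take $Q$ uniform, and renormalize every density. Since $c_\omega\ge1$ and $\iota\ge C\ln^2A$, condition (P1) now holds with $\eta\le e^{-C_2\ln^2A}$. The constant $C_2$ can be made as large as needed by increasing $C$. Each mean $\mathbb E_{P_\sigma}z_g$ changes by $O(\eta)$, and (P2) is unchanged.

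Apply Lemma 3 with $j=\lceil C\ln A\rceil$, noting that $1+RM/\tau\le A$ for $R\le H$. Identifying $\sigma$ with probability at least $1/2$ then requires
$$R+1\ge cH/\ln A.\tag{9}$$
It remains to construct ideal families in which every solution identifies $\sigma$. We may assume that the values of $H$ below are positive.

### 3) Problem (NC)

Take $b=2$, a single pattern, the loss (6), and
$$H=\big\lfloor c\min\{(\iota T^2)^{1/3},\,T/\sqrt N\}\big\rfloor .$$
Choose $\gamma$ by (7) and put $k=\iota/8\ge16$. For small $c$, we have $\gamma^2N\le1/4$ and $\gamma^2H\le k/8$.

Under uniform signs, define $r_{\rm root}=1$ and
$$r_g=r_{g^-}\big(1+\gamma z_g\mathbf 1\{2^{-k}\le r_{g^-}\le2^k\}\big).$$
All densities lie in $[2^{-k-1},2^{k+1}]$, which gives the required bound on the ratios.

The densities form a martingale along each path. After two paths split, they are conditionally independent. Hence (P1) holds with $\eta=0$ and
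$$c(t,v)=\mathbb E_Q[r_{\sigma_v}^2/r_{\sigma_t}]\le(1+\gamma^2)^{v-t}.$$
This quantity equals $1$ at $v=t$ and is nondecreasing in $v$. Since $(1+\gamma^2)^N\le\sqrt2$, (P2) holds with $\Gamma=1$.

Off the path, $\mathbb E_{P_\sigma}z_g=0$. On the path, with $h=g^-$,
$$\mathbb E_{P_\sigma}z_g=\gamma\,P_h(2^{-k}\le r_h\le2^k).$$
We have $P_h(r_h<2^{-k})\le2^{-k}$. The chain rule gives $\mathbb E_{P_h}\ln r_h\le\gamma^2H$, and the negative part of $\ln r_h$ has mean at most $1$ under $P_h$. Thus
$$P_h(r_h>2^k)\le\frac{\gamma^2H+1}{k\ln2}<\frac13 .$$
The means on the path therefore lie in $[\gamma/2,\gamma]$.

Since $\gamma\ge c/T$, Lemma 2 still applies after the reduction to $\iota$ bits. Every solution identifies $\sigma$, and (9) gives the first bound.

### 4) Problem (CV)

With $C_3$ large and then $c$ small, take
$$H=\Big\lfloor c\min\big\{(\iota\kappa/\ln A)^{1/3},\sqrt{\kappa/N}\big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{\kappa}{C_3H^2}\Big\rfloor,$$
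$$b=(4\cdot10^4\,mH^3)^2,\qquad q=b^{-3/2}.$$
Then $m\ge8N$ and $\lceil H/m\rceil\log_2b\le\iota/8$.

**The family.** Under $Q$, the entries $z_g\in\{0,1\}$ are independent with mean $q$. The pattern $\omega$ is a uniform residue modulo $m$. Let $r_{g,\omega}$ be the product of $z_h/q$ over the non-root nodes $h$ on the path to $g$, including $g$, with $|h|\equiv\omega\pmod m$.

Condition (P1) holds with $\eta=0$ and
$$c_\omega(t,v)=q^{-\#\{t'\in(t,v]:\ t'\equiv\omega\}}.$$
The ratios are at most $q^{-2\lceil H/m\rceil}\le2^{3\iota/8}$.

For (P2), let $W_v$ be the sum of these counts over $N$ independent patterns. Each count is a nonnegative constant plus a Bernoulli variable, and $\mathbb EW_v\le(v-t)/8$. Hence $\mathbb Ee^{W_v}\le e^{(v-t)/4}$. By Markov's inequality and a union bound,
$$W_v\le(v-t)/3+a\quad\text{for all }v$$
with probability at least $1-12e^{-a}$. Taking $a=\ln(192A)$ proves (P2) with $\Gamma=b^{3a/2}$. The family is therefore ideal.

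**The loss.** Choose unit vectors $v_g\in\mathbb R^{O(H^3\ln b)}$ with $|\langle v_g,v_{g'}\rangle|\le1/(100H)$ for $g\ne g'$. Random unit vectors have this property with positive probability. For $w=(w_0,\dots,w_H)$, put $x_g=\langle v_g,w_{|g|}\rangle$ and
$$\mathcal C_z=\{w:\ x_{g^-}-x_g\le1/(50H)\ \text{ whenever }z_g=1\}.$$
Define
$$\ell(w;z)=\tfrac12\operatorname{dist}(w,\mathcal C_z)^2+\tfrac12(1-x_{\rm root})_+^2+\tfrac12\sum_{t=0}^H(\|w_t\|-1)_+^2 .$$
This loss is convex, $3$-smooth and coercive. We analyze it after the reduction to $\iota$ bits. Put $\varepsilon_0=5\cdot10^{-5}/(mH)$.

**The minimum is small.** The point $w^\sigma=(v_{\sigma_t})_t$ lies in $\mathcal C_z$ unless $z_g=1$ for an off-path child $g$ of a path node. There are at most $Hb$ such nodes, each with $\mathbb E_{P_\sigma}z_g\le q+O(\eta)\le2q$. Since $0\in\mathcal C_z$, the loss at $w^\sigma$ is always at most $H$. Therefore
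$$\min F\le F(w^\sigma)\le2H^2bq=\varepsilon_0 .$$

**A solution identifies the leaf.** For any $w$, put $\alpha_t=(x_{\sigma_{t-1}}-x_{\sigma_t}-1/(50H))_+$. A record with pattern $\omega$ contains the path constraints at all depths $t\equiv\omega$. Their normals are orthogonal and have norm $\sqrt2$. Thus $\operatorname{dist}(w,\mathcal C_z)^2\ge\frac12\sum_{t\equiv\omega}\alpha_t^2$. Averaging over $\omega$ gives
$$F(w)\ge\frac1{4m}\sum_t\alpha_t^2\ge\frac{(\sum_t\alpha_t)^2}{4mH}.$$

An $\varepsilon_0$-optimal point has $F(w)\le2\varepsilon_0$. It follows that $\sum_t\alpha_t\le0.02$, $x_{\rm root}\ge0.98$ and $\|w_t\|\le1.02$ for all $t$. Hence $x_\sigma>0.9$. No second leaf can satisfy this inequality, because $1.02\,\|v_\sigma+v_{\sigma'}\|<1.8$.

The same bounds place a minimizer within distance $2\sqrt{H+1}$ of the origin. The instance thus has parameter $12(H+1)/\varepsilon_0\le C_3mH^2\le\kappa$, and can be rescaled to the prescribed $L,B,\varepsilon$. Inequality (9) gives the second bound. ■
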